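\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lop}{\mathrm{L}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\be}{\boldsymbol{\eta}}
\newcommand{\bd}{\boldsymbol{\delta}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bP}{\mathbf{P}}

\begin{document}

\title{Dimension-Free Knot Bounds for Sparse Curve Fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A closed planar curve that is fitted to $M$ points under rotation-invariant total-variation regularization can be chosen to be a spline with at most $2M$ knots. We study how far this representer theorem can be improved. For splines of degree $\alpha$ in $\R^d$, we prove that $\lceil\alpha/2\rceil M$ knots suffice, whatever the value of $d$. For linear and quadratic contours, this halves the known bound and is exact. For all $d\geq\alpha\geq3$, it is optimal up to an additive term that depends only on $\alpha$. Planar cubic contours obey the stronger bound $(2-c)M$, with an absolute constant $c>0$, although they may need $3M/2-O(1)$ knots. Finally, we show that the factor $2$ cannot be lowered in the plane for any degree $\alpha\geq40$.
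\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{parse} curve fitting turns an ordered list of contour points into a continuous curve with few parameters. Llor\'ens Jover, Debarre, Aziznejad, and Unser \cite{source} treat this task as an inverse problem in which a derivative of the curve is penalized by a rotation-invariant total-variation (RI-TV) norm. Their representer theorem provides an optimal periodic spline with at most $2M$ knots, where $M$ is the number of points. The number of knots measures the size of the model, so one would like to know whether two knots per point are ever needed. Our goal is to describe how the answer depends on the degree $\alpha$ of the spline and on the dimension $d$ of the ambient space.

Earlier bounds are of two kinds. Those of the first kind rest on convexity and on a count of the measurements \cite{FisherJerome,UFW,Boyer}. They give $dM$ knots in $\R^d$, and the theorem of \cite{source} is of this kind. For multi-output networks, Shenouda \emph{et al.} \cite{Shenouda} obtain the bound $M^2$, which is free of $d$ but quadratic in the number of points. Such arguments ignore the order of the samples along the curve.

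Bounds of the second kind use the structure of the measurements. Scalar problems have been analyzed in this way for piecewise-linear regression \cite{DDUF} and for Fourier measurements \cite{DDF}. The closest vector-valued result is due to Nakhleh, Shenouda, and Nowak \cite{Nakhleh}. They prove that, for $\alpha=1$ on the real line, the polygon through the data is always optimal and almost always the only solution. Up to periodicity, our upper bound for $\alpha=1$ is therefore known. Their argument, which removes knots by the triangle inequality, is specific to that degree.

We count knots as the points at which a dual spline touches the unit sphere. Dual certificates are a standard tool of sparse recovery \cite{DuvalPeyre}, and our basic count adapts the Budan--Fourier theory of splines \cite{Melkman,deBoorSchoenberg}. The resulting rate also has a precedent in the design of experiments. Following the work of de la Garza on polynomials \cite{delaGarza}, Studden and VanArman \cite{Studden} describe the admissible designs for spline regression, where each simple knot allows for $\lceil\alpha/2\rceil$ additional support points. Our general upper bound is a counterpart of this phenomenon for periodic RI-TV problems.

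We make three contributions. The first is a representer theorem with $\lceil\alpha/2\rceil M$ knots, together with matching examples for all $d\geq\max(\alpha,2)$. The second concerns planar cubic contours, for which the dimension count and the zero count both give $2M$. We find a geometric obstruction that lowers this factor in the plane, and show that it is absent in $\R^3$. The third is a pair of planar lower bounds, which show that cubic contours may need about $3M/2$ knots and that contours of high degree may need about $2M$.

Section \ref{sec:formulation} sets up the problem and states the theorems. Section \ref{sec:contacts} translates them into statements about contact points, and Section \ref{sec:hybrid} covers hybrid contours. The proofs are in the appendices.

\section{Continuous-Domain Formulation}\label{sec:formulation}

\subsection{Periodic Splines and RI-TV Regularization}

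We fix integers $M\geq2$, $d\geq2$, and $\alpha\geq1$, and set $\mathbb{T}_M=\R/M\Z$ and $\Lop=\mathrm{D}^{\alpha+1}$. The Euclidean norm is written $|\cdot|$. As in \cite{source}, the RI-TV norm of an $\R^d$-valued distribution $\bw$ on $\mathbb{T}_M$ is
\begin{equation}
\Reg(\bw)=\sup\big\{\langle\bw,\boldsymbol{\varphi}\rangle:\ \boldsymbol{\varphi}\in C^\infty(\mathbb{T}_M)^d,\ |\boldsymbol{\varphi}(t)|\leq1\text{ for all }t\big\}.
\end{equation}
It is finite exactly when $\bw$ is a vector measure, and is then the total variation of $\bw$ for the Euclidean norm. The search space $\mathcal{X}_\Lop=\{\br:\Reg(\Lop\br)<\infty\}$ consists of continuous curves. The operator $\Lop$ maps it onto the measures with $\bw(\mathbb{T}_M)=\mathbf{0}$, and its kernel is made of the constants.

A curve is a \emph{periodic $\Lop$-spline with $K$ knots} if $\Lop\br=\sum_{i=1}^{K}\mathbf{a}_i\delta_{t_i}$, with distinct $t_i\in\mathbb{T}_M$ and nonzero $\mathbf{a}_i\in\R^d$. We allow $K=0$.

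\subsection{Optimization Problem and Representer Theorem}

Given points $\mathbf{p}[0],\ldots,\mathbf{p}[M-1]\in\R^d$ and a weight $\lambda>0$, we consider
\begin{equation}\label{eq:problem}
\min_{\br\in\mathcal{X}_\Lop}\ \sum_{m=0}^{M-1}|\br(m)-\mathbf{p}[m]|^2+\lambda\Reg(\Lop\br).
\end{equation}
For $d=2$, \cite[Theorem 2]{source} states that some minimizer is a periodic $\Lop$-spline with at most $2M$ knots. We strengthen this as follows.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c>0$ with the following property. Let $\br_0\in\mathcal{X}_\Lop$. Among the curves that agree with $\br_0$ at the integers, $\Reg(\Lop\br)$ is minimized by a periodic $\Lop$-spline whose number $K$ of knots satisfies
\begin{enumerate}
\item $K\leq\min\{d,\lceil\alpha/2\rceil\}\,M$ in all cases;
\item $K\leq(2-c)M$ if $\alpha=3$ and $d=2$.
\end{enumerate}
In particular, \eqref{eq:problem} has a spline minimizer that obeys these bounds.
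\end{theorem}

Theorem \ref{thm:upper} is proved in Appendix \ref{app:upper}. Since the samples are preserved, the bounds carry over to any other data-fidelity term that depends only on the samples, provided that a minimizer exists.

\subsection{Optimality of the Bounds}

Let $K^\star_{\alpha,d}(M)$ be the least integer $K$ such that, for all data and all $\lambda>0$, Problem \eqref{eq:problem} has a spline minimizer with at most $K$ knots.

\begin{theorem}\label{thm:lower}
There are constants $C_\alpha$, which depend only on $\alpha$, such that the following holds for all $M\geq2$.
\begin{enumerate}
\item If $\alpha\in\{1,2\}$, then $K^\star_{\alpha,d}(M)=M$.
\item If $3\leq\alpha\leq d$, then $K^\star_{\alpha,d}(M)\geq\lceil\alpha/2\rceil M-C_\alpha$.
\item For planar cubic curves, $K^\star_{3,2}(M)\geq\frac32M-C_3$.
\item If $\alpha\geq40$, then $K^\star_{\alpha,2}(M)\geq2M-C_\alpha$.
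\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lower} and works for each fixed $\lambda>0$. Table \ref{tab:summary} combines the two theorems.

\begin{table}[ht]
\centering
\caption{Worst-case number of knots of the sparsest minimizer.}\label{tab:summary}
\begin{tabular}{l|l|l|l|l}
\hline\hline
Degree & Dimension & Dimension count & Upper bound & Lower bound\\
\hline
$\alpha=1,2$ & $d\geq2$ & $dM$ & $M$ & $M$\\
$\alpha=3$ & $d=2$ & $2M$ & $(2-c)M$ & $3M/2-C_3$\\
$\alpha\geq3$ & $d\geq\alpha$ & $dM$ & $\lceil\alpha/2\rceil M$ & $\lceil\alpha/2\rceil M-C_\alpha$\\
$\alpha\geq40$ & $d=2$ & $2M$ & $2M$ & $2M-C_\alpha$\\
\hline\hline
\end{tabular}
\end{table}

\section{Knots as Contact Points}\label{sec:contacts}

\subsection{B-Splines and Certificates}

A \emph{cell} is an interval $[m,m+1]$ with $m\in\Z$. A \emph{cardinal spline} is a function of class $C^{\alpha-1}$ that is a polynomial of degree at most $\alpha$ on each cell. Let $\beta$ be the B-spline of degree $\alpha$ supported on $[0,\alpha+1]$. Its integer shifts are nonnegative, sum to one, and represent each cardinal spline uniquely \cite{Schoenberg}.

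We denote by $\mathcal{B}$ the $dM$-dimensional space of $M$-periodic cardinal splines with values in $\R^d$. The \emph{moments} of a measure $\bw$ are the numbers $\langle\bw,\bv\rangle$ for $\bv\in\mathcal{B}$. The B-spline is the Peano kernel of the forward difference $\Delta^{\alpha+1}$. Hence, for $\bv=\sum_{j\in\Z}\bv_j\beta(\cdot-j)\in\mathcal{B}$,
\begin{equation}\label{eq:peano}
\langle\Lop\br,\bv\rangle=\sum_{j=0}^{M-1}\bv_j\cdot\Delta^{\alpha+1}\br(j).
\end{equation}

\begin{definition}
A \emph{certificate} is a spline $\be\in\mathcal{B}$ with $|\be|\leq1$ everywhere. Its \emph{contacts} are the points of $Z(\be)=\{t\in\mathbb{T}_M:|\be(t)|=1\}$.
\end{definition}

The next statement is the usual duality, written for our setting. All measures $\mu$ and $\mu'$ in it are finite and nonnegative.

\begin{proposition}\label{prop:dual}
\begin{enumerate}
\item For each $\br_0\in\mathcal{X}_\Lop$, there are a certificate $\be$ and a measure $\mu$ on $Z(\be)$ such that $\be\mu$ has the moments of $\Lop\br_0$. For every such $\mu$, we have $\be\mu=\Lop\br$ for a curve $\br$ that minimizes $\Reg(\Lop\br)$ among the curves with the samples of $\br_0$. Moreover, \eqref{eq:problem} has a minimizer.
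\item Let $\be$ be a certificate, and let $\mu$ be a measure on $Z(\be)$ with $\int\be\,\mathrm{d}\mu=\mathbf{0}$. For each $\lambda>0$, there are data for which all minimizers of \eqref{eq:problem} have the same samples and satisfy $\Lop\br=\be\mu'$, where $\mu'$ is a measure on $Z(\be)$ and $\be\mu'$ has the moments of $\be\mu$.
\end{enumerate}
\end{proposition}

We include the short proof in Appendix \ref{app:dual}.

\subsection{Parabolic Models}

Lower bounds call for certificates with many independent contacts. These are easier to construct when the sphere is replaced by its osculating paraboloid.

\begin{definition}
A \emph{parabolic model} on $[0,N]$ is a pair $(s,\bu)$ of cardinal splines, with values in $\R$ and $\R^{d-1}$, such that $s-|\bu|^2$ is nonnegative on $[0,N]$ and has finitely many zeros there. Its \emph{rank} is the dimension of the span of the functionals
\begin{equation}\label{eq:functionals}
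(\tilde s,\tilde\bu)\mapsto\tilde s(t)-2\bu(t)\cdot\tilde\bu(t),
\end{equation}
which act on pairs of cardinal splines, as $t$ runs over these zeros.
\end{definition}

\begin{proposition}\label{prop:transfer}
If $N=M-3\alpha-1\geq1$ and there is a parabolic model of rank at least $n$ on $[0,N]$, then $K^\star_{\alpha,d}(M)\geq n-4\alpha^2$.
\end{proposition}

The proof, given in Appendix \ref{app:transfer}, bends the paraboloid into a sphere and then closes the curve.

\section{Extension to Hybrid Contours}\label{sec:hybrid}

The hybrid model of \cite{source} describes a planar contour as $\br_1+\br_2$. With $\Lop_i=\mathrm{D}^{\alpha_i+1}$ and $\lambda_1,\lambda_2>0$, one minimizes
\begin{equation}\label{eq:hybrid}
\sum_{m=0}^{M-1}|\br_1(m)+\br_2(m)-\mathbf{p}[m]|^2+\lambda_1\Reg(\Lop_1\br_1)+\lambda_2\Reg(\Lop_2\br_2)
\end{equation}
over $\br_i\in\mathcal{X}_{\Lop_i}$, subject to $\br_1(0)=\mathbf{0}$. By \cite[Theorem 3]{source}, some minimizer consists of periodic $\Lop_i$-splines with $K_1+K_2\leq2M$ knots. If one of its components exceeds a bound of Theorem \ref{thm:upper}, we replace that component by the spline given by the theorem. This keeps the samples and does not raise the cost, which proves the following.

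\begin{corollary}
Problem \eqref{eq:hybrid} has a spline minimizer such that $K_1+K_2\leq2M$, with $K_i\leq M$ whenever $\alpha_i\leq2$ and $K_i\leq(2-c)M$ whenever $\alpha_i=3$.
\end{corollary}

\section{Conclusion}

The number of knots per point that RI-TV curve fitting requires is bounded in terms of the degree alone, and the factor $\lceil\alpha/2\rceil$ is optimal once $d\geq\max(\alpha,2)$. In the plane, the factor $2$ of \cite{source} drops to exactly $1$ for degrees one and two, drops to a value between $3/2$ and $2-c$ for degree three, and is optimal from degree forty on. We have not computed $c$, nor determined the exact factor for planar cubic curves. The planar degrees $4\leq\alpha\leq39$, for which we do not improve on $2M$, and the dimensions $3\leq d<\alpha$ also remain open.

\appendices

\section{Proof of Proposition \ref{prop:dual}}\label{app:dual}

\begin{proof}
For a certificate $\be$ and a measure $\bw$, we have $\langle\bw,\be\rangle\leq\Reg(\bw)$. By the polar decomposition of $\bw$, equality holds if and only if $\bw=\be\mu$ for a nonnegative measure $\mu$ on $Z(\be)$.

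\textbf{Item 1:} Equip $\mathcal{B}$ with the norm $\max_t|\bv(t)|$. The functional $\bv\mapsto\langle\Lop\br_0,\bv\rangle$ attains its norm $\nu$ at some certificate $\be$. By the Hahn--Banach and Riesz theorems, it is represented by a measure $\bw$ with $\Reg(\bw)=\nu=\langle\bw,\be\rangle$. Hence $\bw=\be\mu$, as required.

Now take any $\mu$ on $Z(\be)$ such that $\be\mu$ has these moments. As $\mathcal{B}$ contains the constants, $\int\be\,\mathrm{d}\mu=\mathbf{0}$, so that $\be\mu=\Lop\br$ for some $\br$. By \eqref{eq:peano}, $\Delta^{\alpha+1}$ annihilates the periodic sequence $(\br-\br_0)(m)$. This sequence is therefore constant, and we make it zero by translating $\br$. We have $\Reg(\Lop\br)=\nu$, while every $\bq$ with the same samples satisfies $\Reg(\Lop\bq)\geq\langle\Lop\bq,\be\rangle=\nu$.

Finally, \eqref{eq:peano} shows that $\nu$ is a seminorm of the vector of samples. Thus \eqref{eq:problem} reduces to the minimization of a continuous coercive function on $\R^{dM}$, and has a solution.

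\textbf{Item 2:} Choose $\br$ with $\Lop\br=\be\mu$. By \eqref{eq:peano}, there are vectors $\bz_m$ such that $\langle\Lop\bq,\be\rangle=\sum_m\bq(m)\cdot\bz_m$ for all $\bq\in\mathcal{X}_\Lop$. Set $\mathbf{p}[m]=\br(m)+\lambda\bz_m/2$. Up to an additive constant, the cost of $\bq$ is then
\[
\sum_{m=0}^{M-1}|\bq(m)-\br(m)|^2+\lambda\big(\Reg(\Lop\bq)-\langle\Lop\bq,\be\rangle\big).
\]
Both terms are nonnegative and vanish at $\bq=\br$. They therefore vanish at every minimizer, which gives the claim.
\end{proof}

\section{Representer Theorem}\label{app:upper}

Throughout this appendix, $\be$ is a certificate, viewed as a function on $\R$, and
\[
f=1-|\be|^2,\qquad k=\lceil\alpha/2\rceil.
\]
We first count the zeros of $f$, then establish the obstruction for planar cubic curves, and finally deduce Theorem \ref{thm:upper}.

\subsection{Number of Contacts}

The function $f$ is nonnegative and of class $C^{\alpha-1}$. We call a cell \emph{flat} if $f$ vanishes identically on it. In that case, $\be$ is a constant unit vector on the cell. On a nonflat cell, $f$ is either a positive constant or a polynomial of even degree at most $2\alpha$ with a negative leading coefficient.

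If $\alpha\geq2$, every contact is at least a double zero of the adjacent polynomial pieces, and $\alpha$ such zeros would make a piece nonpositive. Hence,
\begin{equation}\label{eq:percell}
\text{for }\alpha\geq2,\text{ a nonflat cell contains at most }\alpha-1\text{ contacts.}
\end{equation}

\begin{lemma}\label{lem:count}
If no cell is flat, there are at most $kM$ contacts per period. If a run of $l'$ nonflat cells lies between two flat cells, its interior contains at most $k(l'-1)$ contacts.
\end{lemma}

\begin{proof}
For $t$ in the interior of a nonflat cell, let $S(t)$ be the number of sign changes, zeros being deleted, in
\begin{equation}\label{eq:sequence}
\big(f(t),f'(t),\ldots,f^{(2\alpha-1)}(t),-1\big).
\end{equation}
The function $S$ is piecewise constant, and its one-sided limits are odd. If $f$ is constant on the cell, then $S=1$. Otherwise, $S$ counts the sign changes in the full sequence of derivatives of the polynomial piece, because its leading coefficient is negative. By the Budan--Fourier theorem, the decrease of this count over an interval is at least the number of zeros, with multiplicities. Thus,
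\begin{equation}\label{eq:cell}
2\,\#\{\text{contacts in }(m,m+1)\}\leq S(m^+)-S((m+1)^-).
\end{equation}

Let $m$ be an integer, and let $\sigma$ be the number of sign changes in $x=(f(m),\ldots,f^{(\alpha-1)}(m))$. Just to the right of $m$, a derivative that vanishes at $m^+$ has the sign of the next one that does not, unless it is identically zero. Hence $S(m^+)$ is the number of sign changes in the right limit of \eqref{eq:sequence}, which consists of $x$ and $\alpha+1$ further entries. Just to the left of a zero of order $i$, the first $i+1$ entries of \eqref{eq:sequence} alternate in sign. This gives two cases.
\begin{itemize}
\item If $x\neq0$ and $f^{(i)}(m)$ is its first nonzero entry, then $S(m^+)\leq\sigma+\alpha+1$ and $S(m^-)\geq\sigma+i$. If $m$ is a contact, then $i\geq2$, because $f\geq0$.
\item If $x=0$, then $S(m^+)\leq\alpha$ and $S(m^-)\geq\alpha$.
\end{itemize}
Each inequality holds whenever the cell on the corresponding side is nonflat. If both cells are nonflat, the left side of
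\begin{equation}\label{eq:knot}
S(m^+)-S(m^-)+2\cdot\mathbf{1}_{\{f(m)=0\}}\leq2k
\end{equation}
is even and at most $\alpha+1$, which proves \eqref{eq:knot}.

Summing \eqref{eq:cell} and \eqref{eq:knot} over a period gives the first claim. For the second, we sum over the $l'$ cells and the $l'-1$ interior integers of the run. At both ends we have $x=0$, so the boundary terms contribute at most $\alpha-\alpha=0$.
\end{proof}

\subsection{An Obstruction for Planar Cubic Curves}

\begin{lemma}\label{lem:cubic}
There is an absolute constant $N_0$ such that, for $\alpha=3$ and $d=2$, no certificate has $N_0$ consecutive nonflat cells in $\R$ with two interior contacts each.
\end{lemma}

\begin{proof}
Consider a run of such cells, and call a cell \emph{inner} if it is neither the first nor the last. All implied constants are absolute.

\emph{Step 1: Location of the roots.} By \eqref{eq:percell}, $f$ is positive at the ends of each cell of the run. Each polynomial piece therefore has degree six, with two double roots inside its cell and one simple root on either side. By Rolle's theorem, its derivatives have only real roots. The Budan--Fourier theorem, applied to the pieces on half-lines, gives $S(m^+)\geq5$ and $S(m^-)\leq1$ at every interior integer $m$ of the run.

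Since $S(m^+)\leq\sigma+4$ and $\sigma\leq S(m^-)$, we have $\sigma=1$, and all these inequalities are equalities. As $f(m)>0$, it follows that
\begin{itemize}
\item $f''(m)\leq0$;
\item the derivatives of orders $3,4,5,6$ at $m^+$ have the signs $+,-,+,-$;
\item the derivatives of orders $3,4,5,6$ at $m^-$ are nonpositive, the last one being negative.
\end{itemize}
By Taylor's formula, the right piece of $f''$ has no root smaller than $m$, and the left piece has no root larger than $m$. Consequently, on an inner cell, all four roots of $f''$ lie in the cell.

Translate an inner cell to $[0,1]$, and let $\bJ\neq\mathbf{0}$ be the value of $\be'''$ on it. Let $a$ and $\gamma$ be the mean and the variance of the four roots of $f''$. Since these roots lie in $[0,1]$,
\begin{equation}\label{eq:variance}
0\leq\gamma\leq a(1-a).
\end{equation}
The leading coefficient of $f$ is $-|\bJ|^2/36$, and the definitions of $a$ and $\gamma$ give
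\[
f(t)=-\frac{|\bJ|^2}{36}\big((t-a)^6-5\gamma(t-a)^4\big)+\text{a polynomial of degree at most three}.
\]
Differentiating four and five times, we obtain
\begin{align}
-f^{(4)}=8\be'\cdot\bJ+6|\be''|^2&=10|\bJ|^2\big((t-a)^2-\gamma/3\big),\label{eq:four}\\
\be''\cdot\bJ&=|\bJ|^2(t-a).\label{eq:five}
\end{align}
The squared distances from $a$ to the six roots of $f$ sum to $10\gamma$. Hence these roots are bounded, so that $f$ and all its derivatives are $O(|\bJ|^2)$ on the cell. One root is negative and one exceeds $1$. Therefore $a^2+(1-a)^2\leq10a(1-a)$, which implies
\begin{equation}\label{eq:mean}
a\geq\tfrac1{12},\qquad1-a\geq\tfrac1{12}.
\end{equation}

\emph{Step 2: A long run contains a stretch of small acceleration.} The first equality in \eqref{eq:four} gives
\[
(\be'\cdot\be'')'=\tfrac14|\be''|^2-\tfrac18f^{(4)}.
\]
On an inner cell, Step 1 shows that $f'''(0^+)>0\geq f'''(1^-)$. Thus the continuous function $\be'\cdot\be''$ increases across the cell by at least $\frac14\int_0^1|\be''|^2$. This function is bounded by an absolute constant, by Markov's inequality and $|\be|\leq1$. The integral of $|\be''|^2$ over all inner cells is therefore $O(1)$.

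Since $\be''$ is affine on each cell, we conclude the following. For every $\varepsilon>0$, a run whose length exceeds a number that depends only on $\varepsilon$ contains $14$ consecutive inner cells on which $|\be''|\leq\varepsilon$.

\emph{Step 3: On this stretch, the motion is almost one-dimensional.} Let $[-1,0]$ and $[0,1]$ be two of these $14$ cells, after translation. The symbols $\bJ,a,\gamma$ refer to the right cell, and $\bJ_-$ is the third derivative on the left one. Set $A=|\be''(0)|\leq\varepsilon$ and $\bz=\bJ-\bJ_-$. By \eqref{eq:five} and \eqref{eq:mean},
\[
-\be''(0)\cdot\bJ\geq\tfrac1{12}|\bJ|^2,\qquad\be''(0)\cdot\bJ_-\geq\tfrac1{12}|\bJ_-|^2.
\]
It follows that $|\bJ|\leq12A$ and that $|\bJ|^2+|\bJ_-|^2\leq12A|\bz|$. In particular, $A>0$ and $\bz\neq\mathbf{0}$. The jumps of $f'''$ and $f^{(4)}$ at $0$ are $-2\be(0)\cdot\bz$ and $-8\be'(0)\cdot\bz$. By Step 1, both are $O(|\bJ|^2+|\bJ_-|^2)$, and hence $O(A|\bz|)$.

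Rotate the plane so that $\bz$ lies on the first axis, and write $\be=(U,V)$. We have just shown that all Taylor coefficients of $U$ at $0^+$ are $O(A)$. On $[0,1]$, it follows that
\[
V^2=1-f-U^2=1+O(A^2).
\]
For small $\varepsilon$, the scalar polynomial $V$ thus stays within $O(A^2)$ of one of the constants $\pm1$. This is the only place where we use $d=2$. By Markov's inequality, $V'$, $V''$, and $V'''$ are $O(A^2)$ on $[0,1]$.

In particular, $|\be'(0)|=O(A)$. Equation \eqref{eq:four} at $t=0$ now gives $A^2=O(A|\bJ|)$, so that $|\bJ|$ is comparable to $A$. The component $V$ contributes only $O(A^4)$ to each term of \eqref{eq:four} and \eqref{eq:five}. With $\kappa=U'''$, which is also comparable to $A$ in modulus, these equations become
\begin{equation}\label{eq:scalar}
\frac{U''(t)}{\kappa}=t-a+O(\varepsilon^2),\qquad
\frac{U'(t)}{\kappa}=\frac{(t-a)^2}{2}-\frac{5\gamma}{12}+O(\varepsilon^2).
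\end{equation}

\emph{Step 4: A bounded quantity increases too fast.} Consider the rotation-invariant ratio $\rho=\be'\cdot\be''/|\be''|^2$. By \eqref{eq:mean} and \eqref{eq:scalar}, for $t\in\{0,1\}$,
\[
\rho(t)=\frac{t-a}{2}-\frac{5\gamma}{12(t-a)}+O(\varepsilon^2).
\]
Hence $\rho(0)\geq-\frac12-O(\varepsilon^2)$ and $\rho(1)\leq\frac12+O(\varepsilon^2)$, while \eqref{eq:variance} gives
\[
\rho(1)-\rho(0)=\frac12-\frac{5\gamma}{12a(1-a)}+O(\varepsilon^2)\geq\frac1{12}-O(\varepsilon^2).
\]
These estimates hold on each of the last $13$ cells of the stretch. Adding the increments gives $\frac{13}{12}\leq1+O(\varepsilon^2)$, which is false for a sufficiently small absolute $\varepsilon$. By Step 2, the length of the run is bounded by an absolute constant.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
Take $\be$ and $\mu$ from Item 1 of Proposition \ref{prop:dual}. It suffices to replace $\mu$ by a nonnegative measure on $Z(\be)$ with few atoms, without changing the moments of $\be\mu$.

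\textbf{Item 1:} Since $\dim\mathcal{B}=dM$, Carath\'eodory's theorem for cones gives the familiar bound $dM$. We now prove the bound $kM$. If no cell is flat, it follows from Lemma \ref{lem:count}. If all cells are flat, then $\be$ is constant, and $\int\be\,\mathrm{d}\mu=\mathbf{0}$ forces $\mu=0$.

Otherwise, maximal runs of flat and nonflat cells alternate around $\mathbb{T}_M$. On a flat run $I$ of $l$ cells, $\be$ is constant. The contribution of $I$ to the moments is thus determined by the integrals over $I$ of the $l+\alpha$ shifts of $\beta$ that do not vanish there. As these shifts sum to one, the curve $t\mapsto(\beta(t-j))_j$, $t\in I$, lies in an affine space of dimension $l+\alpha-1$.

Fenchel's refinement of Carath\'eodory's theorem states that a point in the convex hull of a connected subset of $\R^n$ is a convex combination of at most $n$ of its points \cite{Eggleston}. We may therefore replace $\mu$ on $I$ by at most $l+\alpha-1$ atoms. By Lemma \ref{lem:count}, the run $I$ and the following run of $l'$ nonflat cells then carry at most
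\[
l+\alpha-1+k(l'-1)\leq k(l+l')
\]
atoms, because $\alpha-1-k\leq k-1\leq(k-1)l$. Summing over the runs gives $K\leq kM$.

\textbf{Item 2:} The case in which all cells are flat is trivial. Otherwise, after the reduction above, a flat run of $l$ cells carries at most $l+2$ atoms. Its two endpoints are contacts that belong to nonflat cells. Hence $K$ is at most the number of flat cells plus the number of contacts that belong to a nonflat cell.

Charge one unit to each flat cell, and charge each of these contacts to one nonflat cell that contains it. By \eqref{eq:percell}, no cell has a charge above two. If two adjacent cells have charge two, their common endpoint is not a contact, since one of them would otherwise contain three contacts. Thus $N_0+2$ consecutive cells of charge two would contradict Lemma \ref{lem:cubic}.

Every window of $N_0+2$ cells in $\R$ therefore contains a cell of charge at most one. Averaging over the $M$ positions of the window in a period gives $K\leq(2-c)M$, with $c=1/(N_0+2)$.
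\end{proof}

\section{Proof of Proposition \ref{prop:transfer}}\label{app:transfer}

If a finite family of vectors has rank at least $n$, then some combination of it with positive coefficients lies outside the span of any $n-1$ of its members. Indeed, these combinations form a relatively open subset of the span, which finitely many proper subspaces cannot cover. We call such a combination \emph{$n$-generic}.

\subsection{Stability of Contacts}

\begin{lemma}\label{lem:stable}
Let $F_\varepsilon(\theta,t)$, with $\theta\in\R^p$ and $t\in[0,N]$, be continuous, and polynomial in $(\varepsilon,\theta,t)$ on each cell. Assume that $F_0$ is concave in $\theta$ and that $\partial F_0/\partial\theta_1\equiv1$. Assume also that $F_0(0,\cdot)$ is nonnegative and has finitely many zeros, at which the gradients $\nabla_\theta F_0$ have rank at least $n$.

Then, for all small $\varepsilon>0$, there is $\theta_\varepsilon$ such that $F_\varepsilon(\theta_\varepsilon,\cdot)$ is nonnegative and has finitely many zeros, at which the gradients $\nabla_\theta F_\varepsilon$ have rank at least $n$. Moreover, $\theta_\varepsilon\to0$ as $\varepsilon\to0$.
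\end{lemma}

\begin{proof}
Let $\ell$ be an $n$-generic combination of the gradients at the zeros of $F_0(0,\cdot)$. Let $\theta_\varepsilon$ minimize $\ell\cdot\theta+|\theta|^2$ subject to $|\theta|\leq1$ and $F_\varepsilon(\theta,\cdot)\geq0$. For a large constant $C$ and small $\varepsilon$, the point $(C\varepsilon,0,\ldots,0)$ is feasible. Hence $\theta_\varepsilon$ exists, and every limit point $\theta$ as $\varepsilon\to0$ satisfies $F_0(\theta,\cdot)\geq0$ and $\ell\cdot\theta+|\theta|^2\leq0$. At each zero $t$ of $F_0(0,\cdot)$, concavity gives
\[
0\leq F_0(\theta,t)\leq\nabla_\theta F_0(0,t)\cdot\theta.
\]
Thus $\ell\cdot\theta\geq0$ and $\theta=0$, which proves that $\theta_\varepsilon\to0$.

For small $\varepsilon$, the function $F_\varepsilon(\theta_\varepsilon,\cdot)$ is therefore a nonzero polynomial on each cell. In addition, the constraint $|\theta|\leq1$ is inactive, and $\partial F_\varepsilon/\partial\theta_1\geq\frac12$. One direction thus strictly increases all constraints, so the multiplier rule for a compact family of inequalities \cite{John} gives
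\[
\ell+2\theta_\varepsilon=\sum_i\mu_i\nabla_\theta F_\varepsilon(\theta_\varepsilon,t_i),\qquad\mu_i\geq0,
\]
where the $t_i$ are zeros of $F_\varepsilon(\theta_\varepsilon,\cdot)$. By Carath\'eodory's theorem, we may take these gradients to be linearly independent. The first coordinate shows that $\sum_i\mu_i$ stays bounded. If the sum had fewer than $n$ terms along a sequence $\varepsilon\to0$, a limit would express $\ell$ through fewer than $n$ gradients at zeros of $F_0(0,\cdot)$. This contradicts the choice of $\ell$.
\end{proof}

\subsection{Construction of a Closed Certificate}

\begin{proof}[Proof of Proposition \ref{prop:transfer}]
We may assume that $n'=n-4\alpha^2$ is positive. Then $N>2\alpha$, because each cell contains at most $2\alpha$ zeros. Parametrize the pairs of cardinal splines on $[0,N]$ affinely as $(s_\theta,\bu_\theta)$, so that $\theta=0$ is the given model and $\theta_1$ adds a constant to $s$. The spline $\be_0=(1-\varepsilon^2s_\theta/2,\ \varepsilon\bu_\theta)$ satisfies
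\[
\varepsilon^{-2}(1-|\be_0|^2)=s_\theta-|\bu_\theta|^2-\varepsilon^2s_\theta^2/4.
\]
We apply Lemma \ref{lem:stable} to the right side. This gives a spline $\be_0$ with $|\be_0|\leq1$ on $[0,N]$ and with finitely many contacts $t$, at which the functionals $\bv\mapsto\be_0(t)\cdot\bv(t)$ have rank at least $n$. At most $4\alpha^2$ contacts lie outside $[\alpha,N-\alpha]$. The contacts $t_i$ in this interval therefore have rank at least $n'$.

Let $\mathbf{e}=(1,0,\ldots,0)$. On $[0,N]$, write $\be_0=\mathbf{e}+\bd$, where $\bd$ is a combination of the $\beta(\cdot-j)$ with $-\alpha\leq j\leq N-1$. For small $\varepsilon$, its coefficients are small, so that $|\bd|<1$ on $\R$. Set
\[
\chi=\sum_{j=0}^{N-\alpha-1}\beta(\cdot-j),\qquad\be_1=\chi\mathbf{e}+\bd.
\]
We have $0\leq\chi\leq1$, with $\chi=1$ exactly on $[\alpha,N-\alpha]$. Moreover, $\be_1=\chi\be_0+(1-\chi)\bd$ on $[0,N]$, and $\be_1=\bd$ elsewhere. Hence $|\be_1|\leq1$, the contacts of $\be_1$ are exactly the $t_i$, and its support lies in $[-\alpha,N+\alpha]$.

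Choose weights $\mu_i>0$ such that $\bv\mapsto\sum_i\mu_i\be_1(t_i)\cdot\bv(t_i)$ is $n'$-generic. The vector $\bz=\sum_i\mu_i\be_1(t_i)$ is nonzero, since $\bz\cdot\mathbf{e}>0$. Let $\be$ be the $M$-periodization of
\[
\be_1-\frac{\bz}{|\bz|}\,\frac{\beta(\cdot-N-\alpha)}{\max\beta}.
\]
Since $M=N+3\alpha+1$, the supports involved have disjoint interiors. Thus $\be$ is a certificate. Its contacts are the $t_i$ and the center $t_*$ of the added B-spline. The measure $\mu=\sum_i\mu_i\delta_{t_i}+|\bz|\delta_{t_*}$ satisfies $\int\be\,\mathrm{d}\mu=\mathbf{0}$.

Take the data given by Item 2 of Proposition \ref{prop:dual}. Every minimizer has $\Lop\br=\be\mu'$, with the moments of $\be\mu$. We test this equality of moments on the periodized combinations of the $\beta(\cdot-j)$ with $-\alpha\leq j\leq N-1$. These vanish at $t_*$, and their restrictions to $[0,N]$ give all cardinal splines there. By genericity, $\mu'$ charges at least $n'$ of the points $t_i$.
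\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

For Items 2--4, Proposition \ref{prop:transfer} reduces the task to the construction of parabolic models on $[0,N]$ for every $N\geq1$. Small values of $M$ are absorbed in $C_\alpha$.

When $d=2$, the spline $\bu=u$ is scalar and we use the following \emph{rank criterion}. Suppose that each interval $(m,m+1]$ contains at most two of some selected zeros, and that $u$ takes different values at two selected zeros of the same interval. Then the corresponding functionals \eqref{eq:functionals} are linearly independent. Indeed, test functions proportional to $(t-m)_+^\alpha$ produce the values of $(t-m)_+^\alpha(a+bu(t))$, with $a,b$ arbitrary. These vanish for $t\leq m$ and can be prescribed at the selected zeros in $(m,m+1]$, so the system is block triangular.

\subsection{Linear and Quadratic Curves}

\begin{proof}[Proof of Item 1]
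Identify a plane of $\R^d$ with $\mathbb{C}$, and let $\omega=\mathrm{e}^{2\pi\mathrm{i}/M}$. Let $\be$ be the multiple of $\sum_j\omega^j\beta(\cdot-j)$ with maximal modulus one. Then $\be(t+1)=\omega\be(t)$. If one cell were flat, all would be, and $\be$ would be constant, which is impossible. By Lemma \ref{lem:count}, the contacts therefore form a single orbit $t_0+\Z$. The counting measure $\mu$ on these $M$ points satisfies $\int\be\,\mathrm{d}\mu=\mathbf{0}$.

For $\alpha=1$, strict convexity of $|\be|^2$ on each cell gives $t_0\in\Z$, and $\beta(1)=1$. For $\alpha=2$, \eqref{eq:percell} lets us take $t_0\in(0,1)$, and $\beta(1+t_0)=\frac12+t_0(1-t_0)$. In both cases, the values of the periodized B-splines at the contacts form a stochastic circulant matrix with an entry above $\frac12$. Up to a cyclic shift, this matrix is strictly diagonally dominant, hence invertible.

A measure on the contacts is thus determined by its moments. By Proposition \ref{prop:dual}, some data have a unique minimizer, which has exactly $M$ knots. The upper bound is Theorem \ref{thm:upper}.
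\end{proof}

\subsection{Dimension at Least Equal to the Degree}

\begin{proof}[Proof of Item 2]
Let $k=\lceil\alpha/2\rceil$, and let $\Pi_j$ denote the polynomials of degree at most $j$. It suffices to construct a model of rank at least $kN$ for $d=\alpha$, since $\bu$ can be padded with zeros.

\emph{Step 1: A monospline with $k$ zeros per cell.} Monosplines with many zeros are a classical subject \cite{Micchelli}; we give a direct construction of the one that we need. Let $B_j$ be the $1$-periodic Bernoulli function, which is a monic polynomial of degree $j$ on each cell and is of class $C^{j-2}$. Consider the $k$-dimensional space
\[
H=\operatorname{span}\big(\{1\}\cup\{B_{2j}:\alpha-k<j<\alpha\}\big).
\]
We claim that a function $\varphi\in H$ with $k$ zeros in $[0,\frac12]$ is zero. The derivative of an even $1$-periodic $C^2$ function vanishes at $0$ and $\frac12$. By Rolle's theorem, if such a function has $k$ zeros in $[0,\frac12]$, so does its second derivative. Applying this $\alpha-k$ times to $\varphi$ gives a combination of $B_2,\ldots,B_{2k-2}$ with $k$ zeros in $[0,\frac12]$. On that interval, it is a polynomial of degree less than $k$ in $(t-\frac12)^2$, so it vanishes. Thus $\varphi$ is constant, and hence zero.

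By Chebyshev's alternation theorem, the error $T$ of the best uniform approximation of $B_{2\alpha}$ from $H$ takes the values $\pm\|T\|_\infty$ alternately at points $t_0<\cdots<t_k$ of $[0,\frac12]$. Together with $1-t_{k-1},\ldots,1-t_1$, these give $2k$ alternation points per period. Hence $f=\|T\|_\infty-T$ is nonnegative and has at least $k$ zeros in each interval $(m,m+1]$. It is of class $C^{\alpha-1}$, since $2(\alpha-k)\geq\alpha-1$, and each of its pieces has the leading term $-t^{2\alpha}$. On $[0,N]$, we can therefore write
\begin{equation}\label{eq:monospline}
f(t)=\psi(t)-t^{2\alpha}-\sum_{m=0}^{N-1}(t-m)_+^\alpha\,q_m^0(t),\qquad\psi\in\Pi_\alpha,\quad q_m^0\in\Pi_{\alpha-1}.
\end{equation}

\emph{Step 2: A sum of squares.} Set $p_1(x)=\sqrt\alpha\,x$ and $p_j(x)=\sqrt{\alpha+1-j}\,(x^j-x^{j-2})$ for $2\leq j\leq\alpha$. The second differences of the weights $\alpha+1-j$ vanish, so that
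\[
\sum_{j=1}^{\alpha}p_j(x)^2=x^{2\alpha}+\alpha-1.
\]
Discard $p_1$ if $\alpha$ is odd, and $p_2$ if $\alpha$ is even. The remaining polynomials form a vector $\bP$ with values in $\R^{\alpha-1}$. As $\alpha\geq3$, the discarded square lies in $\Pi_\alpha$, and hence $|\bP(x)|^2-x^{2\alpha}\in\Pi_\alpha$.

The components of $\bP$, together with $1$ and $x^\alpha$, span $\Pi_\alpha$. Indeed, the monomials with the parity of $\alpha$ are obtained downward from $x^\alpha$, and the others upward from $1$ or $p_1$. Hence there are vectors $\bz_1,\ldots,\bz_{\alpha-1}$ such that
\begin{equation}\label{eq:span}
\bz_j\cdot\bP(x)-x^j\in\operatorname{span}\{1,x^\alpha\}.
\end{equation}

\emph{Step 3: The model.} For $\varepsilon>0$ and polynomials $q_m(t)=\sum_{j=0}^{\alpha-1}q_{m,j}t^j$, define the cardinal spline
\[
\bu(t)=\varepsilon^{-\alpha}\bP(\varepsilon t)+\sum_{m=0}^{N-1}\mathbf{c}_m(t-m)_+^\alpha,\qquad
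\mathbf{c}_m=\frac12\sum_{j=1}^{\alpha-1}q_{m,j}\,\varepsilon^{\alpha-j}\bz_j.
\]
By \eqref{eq:span}, $2\varepsilon^{-\alpha}\mathbf{c}_m\cdot\bP(\varepsilon t)$ is the sum of $q_m(t)$, a term that is independent of $t$, and a polynomial in $(\varepsilon,t)$ that is divisible by $\varepsilon$. The products $\mathbf{c}_m\cdot\mathbf{c}_{m'}$ are also divisible by $\varepsilon$. Consequently,
\[
|\bu(t)|^2=s_1(t)+t^{2\alpha}+\sum_m(t-m)_+^\alpha q_m(t)+\varepsilon E,
\]
where $s_1$ is a cardinal spline that depends affinely on the $q_m$ for fixed $\varepsilon$. The remainder $E$ is continuous, and polynomial on each cell in $\varepsilon$, $t$, and the $q_{m,j}$.

Let $\theta$ consist of a real number $\theta_1$ and the coefficients of the $q_m-q_m^0$. With $s=s_1+\psi+\theta_1$, we get
\[
F_\varepsilon(\theta,t):=s(t)-|\bu(t)|^2=f(t)+\theta_1-\sum_m(t-m)_+^\alpha(q_m-q_m^0)(t)-\varepsilon E.
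\]
The right side extends to $\varepsilon=0$, where it is affine in $\theta$. Since $k\leq\alpha$, the polynomial $q_m$ can be prescribed at $k$ zeros of $f$ in $(m,m+1]$. By triangularity, the gradients of $F_0$ at the zeros of $f$ have rank at least $kN$.

We now apply Lemma \ref{lem:stable}. For fixed $\varepsilon>0$, the gradients of $F_\varepsilon$ are the functionals \eqref{eq:functionals} composed with the derivative of $\theta\mapsto(s,\bu)$. The resulting model therefore has rank at least $kN$.
\end{proof}

\subsection{Planar Cubic Curves}

\begin{proof}[Proof of Item 3]
On $[-1,1]$, set $u(t)=3t-t^3$ and $s(t)=12t^2-8|t|^3$. Extend them by $u(t+2)=-u(t)$ and $s(t+2)=s(t)$. Both are cubic cardinal splines. The function $f=s-u^2$ is $2$-periodic, with
\[
f(t)=t^2(1-|t|)^3(3+|t|),\qquad|t|\leq1.
\]
It has a nondegenerate double zero at each even integer, and behaves like $4|\tau|^3$ at a small distance $\tau$ from each odd integer. We shall split every zero of the second type into two.

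Choose $n$ with $2n+1\geq N$. For $\theta=(a_m,b_m)_{m=-1}^{2n}$, let
\[
s_\theta=s+\sum_ma_m(t-m)_+^3,\qquad u_\theta=u-\frac12\sum_mb_m(t-m)_+^3,\qquad f_\theta=s_\theta-u_\theta^2.
\]
For small $\theta$, let $\Psi(\theta)$ list four numbers for each $j=0,\ldots,n$: the minimum of $f_\theta$ near $2j$, and the values of $f_\theta,f_\theta',f_\theta''$ at $2j+1$. As $f''(2j)=6$, the implicit-function theorem shows that $\Psi$ is $C^1$, with $\Psi(0)=0$. The derivative at $\theta=0$ of the minimum near $2j$ is that of $f_\theta(2j)$.

The Jacobian of $\Psi$ at $0$ is block triangular. Up to signs, each diagonal block sends $(a,b,a',b')$ to $(\varphi(0),\varphi(1),\varphi'(1),\varphi''(1))$, where
\[
\varphi(t)=(1+t)^3(a+bu(t))+t_+^3(a'+b'u(t)).
\]
This block is injective. Indeed, $\varphi(0)=0$ gives $a=0$. We have $u(1)=2$, $u'(1)=0$, and $u''(1)=-6$. With $X=a'+2b'$, the next two equations read $16b+X=0$ and $24b+3X=0$, so that $b=X=0$. The last one then gives $b'=0$, and hence $a'=0$. Thus $\Psi$ is a local diffeomorphism.

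Let $\varepsilon>0$ be small, and let $\xi_j^\pm\in[-\frac1{10},\frac1{10}]$. By means of $\Psi^{-1}$, we choose $\theta=O(\varepsilon)$, continuously in $\xi$, so that the minima near the even integers are zero and
\begin{equation}\label{eq:split}
\varepsilon^{-3}f_\theta(2j+1+\varepsilon x)=G(x)+\xi_j^+\frac{1+x}2+\xi_j^-\frac{1-x}2+R_j(\theta,\varepsilon x)|x|^3,
\end{equation}
where
\[
G(x)=2-6x^2+4|x|^3=2(|x|-1)^2(2|x|+1).
\]
Here we have prescribed the Taylor polynomial of order two at $2j+1$, and the remainder satisfies $R_j(\theta,\tau)\to0$ as $(\theta,\tau)\to0$.

Fix $\tau_0>0$ such that $|R_j|\leq\frac1{10}$ for $|\tau|\leq\tau_0$ and small $\theta$. We have $G\geq1$ for $|x|\leq\frac12$, and $G\geq|x|^3/2$ for $|x|\geq\frac32$. Hence \eqref{eq:split} is positive in both ranges, as long as $|\varepsilon x|\leq\tau_0$. Near the even integers, $f_\theta\geq0$ by construction, and away from the integers, $f_\theta>0$ by continuity.

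It remains to treat the windows $\pm x\in[\frac12,\frac32]$. Let $h_j^\pm(\xi)$ be the minimum of \eqref{eq:split} over such a window. If $\xi_j^\pm=\frac1{10}$, the affine part is at least $\frac1{20}$ on the window, so that $h_j^\pm>0$ for small $\varepsilon$. If $\xi_j^\pm=-\frac1{10}$, evaluation at $x=\pm1$ gives $h_j^\pm<0$. The Poincar\'e--Miranda theorem \cite{Miranda} states that a continuous map on a cube vanishes somewhere if each component has opposite signs on the corresponding pair of faces. Hence all the $h_j^\pm$ vanish for some $\xi$.

For this $\xi$, the pair $(s_\theta,u_\theta)$ is a parabolic model on $[0,N]$. Consider the integers $1,\ldots,N-1$. There is a zero near each even one, where $u_\theta$ is close to $0$, and a zero on either side of each odd one, where $|u_\theta|$ is close to $2$. By the rank criterion, the rank is at least $3(N-1)/2$.
\end{proof}

\subsection{Planar Curves of High Degree}

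\begin{proof}[Proof of Item 4]
We use two of Schoenberg's exponential splines \cite{Schoenberg}. For $y\in[\frac32,2]$, let
\[
u(t)=\sum_{i\in\Z}(-1)^iy^{-\alpha i}(t+i)_+^\alpha,\qquad
s_0(t)=\sum_{i\in\Z}y^{-2\alpha i}(t+i)_+^\alpha.
\]
Both series define cardinal splines, and $s_0>0$. The ratio $Q=u/\sqrt{s_0}$ satisfies $Q(t+1)=-Q(t)$. Set $P_\pm(y)=\max_{[0,1]}(\pm Q)$, which depends continuously on $y$. We shall find $y$ such that
\begin{equation}\label{eq:goal}
P_+(y)=P_-(y)>|Q(0)|.
\end{equation}
This suffices. Indeed, with $s=P_+^2s_0$, the function $s-u^2$ is then nonnegative, and positive at the integers. In the interior of each cell, it has two zeros at which $u$ has opposite signs. By the rank criterion, $(s,u)$ is a model of rank at least $2N$.

\emph{Step 1: Estimates of the series.} For $t\in[0,1]$, put $a_i=(t+i)/y^i$ and $b_i=(t+i)/y^{2i}$, so that $u=\sum_{i\geq0}(-1)^ia_i^\alpha$ and $s_0=\sum_{i\geq0}b_i^\alpha$. Since $a_0\leq a_1$ and $a_2\geq a_3\geq\cdots$, we have
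\begin{equation}\label{eq:ubounds}
a_2^\alpha-a_1^\alpha-a_3^\alpha\leq u\leq a_2^\alpha,\qquad
a_1^\alpha-a_0^\alpha-a_2^\alpha\leq-u\leq a_1^\alpha.
\end{equation}
Let $g=\max(b_0,b_1)$. For $i\geq1$, we have $b_{i+1}/b_i\leq8/9$, and $(8/9)^{40}<0.0091$. Therefore,
\begin{equation}\label{eq:sbounds}
g^\alpha\leq s_0\leq3g^\alpha,\qquad\text{and}\qquad s_0\leq1.02\,g^\alpha\ \text{ if }\min(b_0,b_1)\leq\tfrac89g.
\end{equation}

\emph{Step 2: The two extrema exchange their order.} The numbers $b_0$ and $b_1$ coincide at $t_y=1/(y^2-1)$. For $i=1,2$, the function $a_i^2/g$ is proportional to $(t+i)^2/(t+1)$ on $[0,t_y]$, where it increases, and to $(t+i)^2/t$ on $[t_y,1]$, where it decreases. It is thus maximal at $t_y$. By \eqref{eq:ubounds} and \eqref{eq:sbounds},
\[
P_+\leq a_2^\alpha g^{-\alpha/2},\qquad P_-\leq a_1^\alpha g^{-\alpha/2},
\]
where, in this step, all $a_i$ and $g$ are evaluated at $t_y$.

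For $y=\frac32$, we have $t_y=\frac45$, $a_1/a_2=\frac{27}{28}$, and $a_3/a_2=\frac{19}{21}$. Since $(27/28)^{40}<\frac14$,
\[
P_+\geq Q(t_y)\geq\frac{1}{2\sqrt3}\,a_2^\alpha g^{-\alpha/2}>\frac14\,a_2^\alpha g^{-\alpha/2}>P_-.
\]
For $y=2$, we have $t_y=\frac13$, $a_0/a_1=\frac12$, and $a_2/a_1=\frac78$. The same argument, applied to $-Q$, gives $P_->P_+$. Hence $P_+(y)=P_-(y)$ for some $y\in(\frac32,2)$.

\emph{Step 3: The maximum of $|Q|$ is not attained at an integer.} At $t=0$, we have $a_1\leq a_2=2/y^2$ and $g=1/y^2$. Hence $Q(0)^2\leq(4/y^2)^\alpha$. We compare this with the value at one of two points.
\begin{itemize}
\item If $y\leq\frac53$, take $t=\frac13$. Then $b_0/b_1\leq\frac{25}{36}$ and $a_2^2/g=49/(12y^2)$. The ratios $a_1/a_2=4y/7$ and $a_3/a_2=10/(7y)$ are at most $\frac{20}{21}$.
\item If $y\geq\frac53$, take $t=\frac34$. Then $b_1/b_0\leq\frac{21}{25}$ and $a_1^2/g=49/(12y^2)$. The ratios $a_0/a_1=3y/7$ and $a_2/a_1=11/(7y)$ are at most $\frac{20}{21}$.
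\end{itemize}
We have $(20/21)^{40}<0.15$ and $(49/48)^{40}>2.2$. In both cases, \eqref{eq:ubounds} and \eqref{eq:sbounds} give
\[
Q(t)^2\geq\frac{0.7^2}{1.02}\Big(\frac{49}{48}\Big)^{\alpha}\Big(\frac4{y^2}\Big)^{\alpha}>\Big(\frac4{y^2}\Big)^{\alpha}\geq Q(0)^2.
\]
Together with Step 2, this proves \eqref{eq:goal}.
\end{proof}

\end{document}
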